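# Equivariant Denoisers Cannot Learn to Copy Graphs If and Only If One-Way Functions Exist in NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation equivariant denoiser cannot in general reproduce a given graph in one diffusion step, but the Bayes denoiser can do so in many. This suggests that the price of equivariance is slow sampling. We show that there is a second obstacle, which more steps do not remove. If one-way functions of logarithmic depth exist, then for any polynomial number of absorbing diffusion steps there is a graph that every optimally trained polynomial-size equivariant denoiser copies with probability $o(1)$. The denoiser may have any architecture and may know the graph. The assumption is also necessary, so the failure of equivariant copying is *equivalent* to cryptography in NC¹. The proof hides an arbitrary local pseudorandom generator in the noisy relabelings of a single unlabeled graph. An aligned denoiser copies the same graph in one step.

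## 1 Introduction

Graph diffusion models usually treat all node orders alike. Laabid et al. (2025) tested this design on the simplest translation task, in which the target is a copy of the input. They proved that the optimal equivariant denoiser predicts only label frequencies at the first step, and they repaired this by *aligning* the two graphs through a node mapping. They also observed that, without alignment, sampling noise breaks the symmetry gradually. Indeed, the Bayes denoiser copies every graph in polynomially many steps.

This leaves the main question open: is alignment a speedup, or does it solve a problem that equivariant models cannot solve? Copying is a clean test because the data consist of one known graph. Any difficulty must come from the symmetry.

We answer the question with an equivalence. Equivariant denoisers fail to learn the identity exactly when one-way functions exist in NC¹. That assumption follows from the usual hardness assumptions for factoring, discrete logarithms or lattice problems (Applebaum et al., 2006). Under any of them, alignment gives a superpolynomial saving in model size. Table 1 lists our contributions.

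| Section | Contribution | Result |
|---|---|---|
| 3.1 | Failure to copy is equivalent to one-way functions in NC¹ | Theorem 1 |
| 3.2 | Any local pseudorandom generator can be hidden in one graph | Theorem 2 |
| 3.3 | Without such one-way functions, equivariant copying is feasible | Theorem 3 |

*Table 1: Summary of results.*

## 2 Preliminaries

### 2.1 Copying a graph with absorbing diffusion

Graphs are simple, have vertex set $\{1,\dots,n\}$ and carry no features. There are $N=\binom n2$ vertex pairs. A *copy* of $Y$ is a graph isomorphic to $Y$, and $P$ is the uniform law on copies. We write $X_e\in\{0,1\}$ for the value of the pair $e$ in the clean graph $X_0$.

We use the linear schedule of Laabid et al. Each pair receives an independent uniform time $\tau_e\in\{1,\dots,T\}$. Put $p_t=1-t/T$. Our results cover both conventions for the absorbing state $\perp$:

- Under *masking*, $e$ is *revealed* at step $t$ if $\tau_e>t$.
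- Under *deletion*, $e$ is revealed if $\tau_e>t$ and $e$ is an edge.

The *view* $X_t$ shows $X_e$ on revealed pairs and $\perp$ elsewhere.

A denoiser $D$ maps $(X_t,t)$ to a probability $D_e$ for each pair. Sampling starts from the blank view $X_T$. Step $t$ selects a set $S$ containing each unrevealed pair independently with probability $1/t$. It then draws the values on $S$ from $D_S=\bigotimes_{e\in S}\mathrm{Bern}(D_e)$. Under deletion, a drawn $0$ remains $\perp$. The true reverse chain has the same form, with the posterior of $X_S$ in place of $D_S$.

The loss is the cross-entropy
$$L(D)=\sum_{t=1}^T\frac1t\,\mathbb E_P\sum_{e\text{ unrevealed}}\mathrm{CE}(X_e,D_e),$$
which under masking is the variational bound. Its Bayes value is $L^*$. Logarithms are natural, and $T=T(n)$ is always polynomially bounded.

### 2.2 Efficient denoisers and one-way functions

A denoiser is a Boolean circuit of size $|D|$ whose outputs are $n$-bit numbers in $(0,1)$. It may depend arbitrarily on $Y$. It may also use fresh coins at each call, as networks with random node features do, in which case the loss averages over the coins. It is *equivariant* if permuting its input permutes the law of its output.

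We model training with polynomial resources by a small size penalty. An equivariant denoiser is **$(c,\varepsilon)$-trained** if
$$L(D)+n^{-c}|D|$$
is within $\varepsilon$ of its minimum over equivariant denoisers. Comparison with the constant denoiser shows that such a $D$ has polynomial size. Larger $c$ allows larger polynomials.

All complexity notions are nonuniform. NC¹ consists of the functions computed by polynomial-size circuits of bounded fan-in and logarithmic depth. A quantity is *negligible* if it is $n^{-\omega(1)}$. A function is *one-way* if polynomial-size circuits invert it on a random input with only negligible probability.

### 2.3 Related work

**Equivariance in graph diffusion.** Yan et al. (2024) and Zhou et al. (2026) show that symmetrizing the data creates a mixture with many components, and Zhou et al. quantify the resulting variance. Neither work gives a circuit lower bound. Jamadandi and Keriven (2026) find experimentally that models trained on one graph can restore it from partial corruption, yet do not generate it. Kiani et al. (2024) prove query lower bounds for learning unknown symmetric functions. In our task the target is known.

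**Computational limits of diffusion.** Song (2024) and Kim et al. (2025) exhibit distributions that are hard to denoise. Closest to our sampling statement, Montanari and Vu (2025) study Gaussian diffusion under conjectured information–computation gaps. They show that some near-optimal efficient denoisers fail to sample, as do all sufficiently Lipschitz ones that also act optimally on pure noise. We borrow their idea of modifying a denoiser on a recognizable set of inputs. These works choose a hard data distribution. We can choose only one graph, and we use an assumption that is necessary.

**Computation inside graphs.** Our parity gadgets descend from Cai et al. (1992). O'Donnell et al. (2014) used such gadgets to prove that robust graph isomorphism is hard under Feige's hypothesis, with perturbations chosen by the reduction. Here the noise is independent and uniform over pairs. Abram et al. (2023) build cryptography from assumptions on planted graphs. Bitansky et al. (2025) prove an analogous universality result for shuffled messages, whose senders can randomize freely. Our construction also uses garbled tables (Yao, 1986), secret sharing (Shamir, 1979; Chen et al., 2007), and the observation of Berkowitz (1982) that negation is monotone on inputs of fixed weight.

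## 3 Why more steps do not help, and when they do

### 3.1 Trained equivariant denoisers cannot copy graphs

An aligned denoiser is told the permutation taking $Y$ to $X_0$. It can output the permuted graph, with loss $o(1)$ and success probability $1-o(1)$ for every $T$. An equivariant denoiser must instead average over the permutations that fit the view. The following theorem identifies how hard this is.

**Theorem 1 (Copying characterizes one-way functions in NC¹).** *Under either masking or deletion, the following are equivalent.*

1. *One-way functions exist in NC¹.*
2. *For every polynomially bounded $T\ge1$ there are graphs $Y_n$ such that, for every sufficiently large constant $c$ and every $\varepsilon\ge0$, all $(c,\varepsilon)$-trained equivariant denoisers satisfy*
$$\Pr(\text{the sample is a copy of }Y_n)\le 1-e^{-\varepsilon}+o(1).$$
3. *There are graphs $Y_n$ and $\beta>0$ such that, for every polynomially bounded $T\ge\sqrt n$, every polynomial-size sequence of equivariant denoisers has $L(D)\ge L^*+n^\beta$ for large $n$.*

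Better optimization thus makes the bound in (2) stronger, and exact minimizers almost never copy. The implications from (1) hold with the same proofs within the class of deterministic equivariant denoisers. They also hold for unconstrained circuits trained with permutation augmentation.

Some condition on training is needed in (2). Under deletion, a denoiser can add no edges until the last step and then output a random copy of $Y$. This rule is equivariant, but it ignores the denoising objective.

### 3.2 Hiding a pseudorandom generator in one graph

We construct a second graph law whose early views look like noisy copies of $Y$ and are easy to denoise. Training forces the sampler to follow this law. It then commits to a partial graph that cannot be completed to $Y$.

A **decoy** for $Y$ consists of a permutation invariant graph law $Q$, an invariant set of *good* pairs $(X_t,t)$ recognized by a polynomial-size circuit, and a deterministic polynomial-size equivariant denoiser $A$. We require three properties.

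- **(D1)** For every polynomial-size circuit $\psi$ with values in $[0,1]$, the expectations of $\mathbf 1_{\rm good}\,\psi(X_t,t,e,X_e)$ under $P$ and $Q$ differ negligibly, uniformly in $t$ and $e$.
- **(D2)** $\sum_t\mathbb E_Q\big[\mathbf 1_{\rm good}\,\mathrm{KL}(Q(X_S\mid X_t)\,\|\,A_S)\big]=o(1)$, where the expectation includes $S$.
- **(D3)** With $Q$-probability $1-o(1)$, the views $X_T,X_{T-1},\dots$ stay good until one appears that is consistent with no copy of $Y$.

**Theorem 2 (Single graphs have decoys).** *If one-way functions exist in NC¹, there are graphs $Y_n$ that have a decoy for every polynomially bounded $T\ge\sqrt n$.*

The seed of a pseudorandom generator will be part of the hidden permutation, and its truth tables will be stored as encrypted edges. The difficulty is that the noise must unlock the tables at exactly one input. Each seed bit needs exactly one of two keys, whereas independent noise often releases both or neither.

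We therefore build many candidate keys, which open one at a time in random order. Threshold conditions ensure that, when exactly $k$ keys are open, they supply the $k$ seed bits in order of their indices. At that moment the view shows one output of the generator. In the decoy it shows a uniform string, which is almost never an output. Apps. B and C give the proof.

### 3.3 The assumption is necessary

**Theorem 3 (Inverters give equivariant copiers).** *Suppose that no one-way function exists in NC¹. Let $Y_n$ be any graphs, and let $T$ be the least power of two that is at least $n^7$. Along an infinite set of $n$, some polynomial-size equivariant denoiser has loss $L^*+o(1)$. Along the same set, for all sufficiently large $c$, every $(c,\varepsilon)$-trained denoiser copies $Y_n$ with probability at least $e^{-\varepsilon}-o(1)$.*

The proof is in App. E. Its loss bound uses only that $P$ is invariant and can be sampled in NC¹. Copying is therefore as hard as any denoising problem of this kind: if one such graph law has a constant loss gap for all large $n$, then the copies of some single graph have a polynomial gap.

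## 4 Conclusion

Equivariance can turn the identity function into a cryptographic problem, and it does so exactly when logarithmic-depth cryptography exists. Alignment removes this obstacle by supplying the hidden permutation.

Our graphs are worst-case constructions with large polynomial overhead, and we measure success by exact isomorphism. The theorem makes no claim about typical molecules or other noise processes. It also remains open whether, under masking, an efficient equivariant rule that disregards the loss can copy every graph.

# Appendices

App. A derives (1)⇒(2) of Theorem 1 from Theorem 2. Apps. B and C prove Theorem 2, and App. D proves (1)⇒(3). App. E proves Theorem 3, which gives both converse implications.

We use three published results.

**Fact 1** (Applebaum et al., 2006; Haitner et al., 2013). If one-way functions exist in NC¹, there is a pseudorandom generator in which each output bit depends on a constant number $d$ of input bits. By taking parallel copies, we may assume that it maps $k$ bits to $\ell=k+\lfloor\sqrt k\rfloor$ bits.

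**Fact 2** (Yao, 1982; Impagliazzo and Luby, 1989). Suppose that no one-way function exists in NC¹. For every family $F_n$ in NC¹ and every constant $a$, there is a randomized polynomial-size $I_n$ with the following property. For infinitely many $n$ and uniform $x$, the pairs $(x,F_n(x))$ and $(I_n(F_n(x)),F_n(x))$ are within total variation $n^{-a}$. The underlying constructions append a linear hash and take parallel copies, so they preserve NC¹.

**Fact 3** (Jerrum et al., 2004). Perfect matchings of a bipartite graph with nonnegative weights can be sampled proportionally to their weight in polynomial time, to any inverse-polynomial total variation error.

## A Proof that a decoy defeats trained denoisers

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For $b\in[n^{-3},1-n^{-3}]$,
$$\mathrm{kl}(a\|b)\le(1+3\log n)\,|a-b|.\tag{1}$$
For $a>b$, this follows from $\mathrm{kl}(a\|b)\le(a-b)\log(a/b)+b\log(a/b)$. The other case is symmetric. To *clip* a number is to project it onto this interval.

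**Lemma 1.** *Fix a graph law $Q$ and a set of good views. Consider the process that follows the reverse chain of $Q$ until its first view that is not good, and uses $D$ afterwards. Its divergence from the sampling process of $D$ is at most*
$$\mathcal K(D)=\sum_t\mathbb E_Q\big[\mathbf 1_{\rm good}\,\mathrm{KL}(Q(X_S\mid X_t)\,\|\,D_S)\big].$$

*Proof.* Apply the chain rule, including the selected sets in both paths. These sets have the same conditional law in both processes, and steps after the switch contribute zero. The remaining terms are nonnegative, so we may drop the condition that earlier views were good. Convexity moves the coins of $D$ outside the divergence. ∎

**Lemma 2.** *If $Y_n$ has a decoy, then the bound in Theorem 1(2) holds for $Y_n$.*

*Proof.* Let $D$ be $(c,\varepsilon)$-trained. Let $D'$ use $A$ on good views and $D$ elsewhere. Then $D'$ is equivariant, and $|D'|-|D|$ is bounded by a fixed polynomial. For large $c$, it follows that $L(D)-L(D')\le\varepsilon+o(1)$.

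This difference is a sum of at most $TN$ terms supported on good views. Each cross-entropy is at most $n$ and is efficiently computable to negligible error. By (D1), replacing $P$ by $Q$ changes the difference negligibly. Under $Q$ it equals $\mathcal K(D)-\mathcal K(A)$. Hence (D2) gives $\mathcal K(D)\le\varepsilon+o(1)$.

Revealed pairs never change. By (D3), the process of Lemma 1 therefore fails to copy with probability $1-o(1)$. If $D$ fails with probability $u$, data processing gives $\mathrm{kl}(1-o(1)\,\|\,u)\le\varepsilon+o(1)$. Thus $u\ge e^{-\varepsilon}-o(1)$. ∎

For $T\ge\sqrt n$, Theorem 2 supplies the decoy. For $T<\sqrt n$, take the star $Y=K_{1,n-1}$ and $Q=G(n,2/n)$. Declare only the blank view at $t=T$ good, and let $A$ output $2/n$, rounded. Then (D1) and (D2) are immediate. With probability $1-o(1)$, the view $X_{T-1}$ has two disjoint edges, which gives (D3).

## B A circuit that erasures evaluate on one input

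Fix the generator $f:\mathbb F_2^k\to\mathbb F_2^\ell$ of Fact 1. Put
$$K=k^3,\qquad \eta=4^{-d-1}/k,\qquad C=k/\eta.$$

### B.1 Construction

**Definitions.** There are $K$ numbered *switches*. A *wire* $w$ has a *scope* $\mathrm{sc}(w)$ of at most $d$ switches. It has one *slot* $(w,z)$ for each *address* $z\in\mathbb F_2^{\mathrm{sc}(w)}$.

A wire is either free or the sum of one or two distinct earlier wires whose scopes lie in its own. Longer sums use intermediate wires. An assignment $a$ of bits to slots is *valid* if every sum holds at every address, with addresses restricted to smaller scopes. A uniform valid assignment has independent uniform bits in its free slots.

Some wires are *outputs*, and each output has a table $y_w$ indexed by its addresses. For $\gamma\in\mathbb F_2^K$, define the shifted table $\hat y_w(z)=y_w(z+\gamma|_{\mathrm{sc}(w)})$. The *signal* on the output slots is
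$$\xi=a+\hat y.$$

Each switch $j$ has $M$ free wires of scope $\{j\}$, forming a vector $\rho_j$. The first $J$ are its *key wires*. Their values at address $b$ form the *key* $(j,b)$. We choose $J$ and $M$ below. There are three kinds of outputs, with zero tables unless stated otherwise.

**Table outputs.** Suppose that the output bit $f_g$ reads positions $i_1<\dots<i_d$. For every choice of switches $j_1<\dots<j_d$, create a *gate* $G$ with that scope. It has $k$ *pieces*: free wires $v_1,\dots,v_{k-1}$ and their sum $v_k$.

For each piece $v_s$, create $C$ outputs of the form
$$v_s+u+\kappa_1+\dots+\kappa_d.$$
Each has its own *pad* $u$, a free wire of empty scope, and its own key wire $\kappa_r$ of each switch $j_r$. The outputs of piece $k$ share a table $y_G$. The *true tables* are $y_G=f_g$.

**Pad outputs.** Share each pad among the switches so that a set $W$ can reconstruct it exactly when
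$$|\{j\in W:j<j_r\}|\ge i_r-1,\qquad |\{j\in W:j>j_r\}|\ge k-i_r\qquad(r=1,\dots,d).\tag{2}$$
To do so, split the pad into one random summand per positive threshold. Share each summand by Shamir's scheme over a field of characteristic two. This is $\mathbb F_2$-linear and uses wires of empty scope. If $W$ violates (2), some sharing of $1$ gives zero shares to all of $W$.

For each bit of switch $j$'s share, take a new key wire of $j$. Create $C$ outputs of scope $\{j\}$, each equal to the share bit plus that key wire.

**Key outputs.** Let $J\ge k$ be a polynomial bound on the number of key wires used per switch, and put $M=K^6J^2$. Each switch has the outputs $\langle\alpha_i,\rho_j\rangle$ for $i\le M/\eta$. We choose the rows $\alpha_i\in\mathbb F_2^M$ so that a uniformly random ordering has two properties, except with negligible probability:

- The first $M-J-k-1$ rows, any one further row, and the unit vectors $e_1,\dots,e_J$ are independent.
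- The first $M+k$ rows span $\mathbb F_2^M$.

For independent uniform rows, the failure probability is at most $(M/\eta+1)2^{-k}$. A fixed choice therefore exists by averaging. Its rows are nonzero, so every output slot of a uniform valid assignment is unbiased. The circuit has size polynomial in $k$.

### B.2 Proof that only one input is unlocked

Let $\Omega$ be a set of output slots. For a key $(j,b)$, consider the span of the rows whose slots at $(j,b)$ lie in $\Omega$. The key is *open* if this span contains $e_1,\dots,e_J$. It is *closed* if this span meets $\mathrm{span}(e_1,\dots,e_J)$ only in zero. Any one bit of a closed key can be flipped without changing its other bits or the key outputs in $\Omega$.

A piece is *clean* if none of its outputs has two slots in $\Omega$. Call $\Omega$ *private* if every gate has a clean piece, at most $k$ keys are not closed, and these keys belong to distinct switches. Call it *safe* if it remains private after adding any one slot. Both properties pass to subsets.

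Suppose that a private set has exactly $k$ non-closed keys $(j(i),b_i)$, with $j(1)<\dots<j(k)$. For each $g$, take the gate for $f_g$ on the switches $j(i_1),\dots,j(i_d)$. Its entry $\hat y_G(b_{i_1},\dots,b_{i_d})$ is called *unlocked*. With fewer non-closed keys, no entry is unlocked. For the true tables, the $\ell$ unlocked entries form
$$f(x),\qquad x_i=b_i+\gamma_{j(i)}.\tag{3}$$

**Lemma 3.** *If $\Omega$ is private and $a$ is a uniform valid assignment, the law of $\xi_\Omega$ depends on the shifted gate tables only through the unlocked entries.*

*Proof.* The law is uniform on a coset. It suffices to cancel a flip of any other entry $\hat y_G(z)$, on $\Omega$, by adding a valid assignment.

Let $s$ be a clean piece of $G$. If $s<k$, flip $v_s$ at $z$, which also flips $v_k$ there. Whether or not $s<k$, the signal now changes only at address $z$ of the outputs of piece $s$. Consider one of these outputs whose slot $z$ lies in $\Omega$. It has no other slot in $\Omega$.

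If some key $(j_r,z_r)$ is closed, flip its bit $\kappa_r$. This cancels the change and affects nothing else in $\Omega$.

Otherwise, let $W$ be the set of switches with a non-closed key, so that $j_1,\dots,j_d\in W$. If $W$ satisfied (2), then $|W|\le k$ would force $|W|=k$, with $j_r$ its $i_r$-th element. The entry would then be unlocked. So $W$ violates (2), and we can flip the pad while fixing the shares of $W$. For each changed share bit of a switch $j\notin W$, flip the corresponding key wire at both addresses. This is possible because both keys of $j$ are closed. Again the change is cancelled, and nothing else in $\Omega$ is affected. ∎

**Lemma 4.** *Give the output slots independent uniform arrival times in $[0,1]$, and let $\Omega(q)$ be the set that has arrived by time $q$.*

*(a) Except with negligible probability, $\Omega(\eta/2)$ is safe.*

*(b) With probability $1-o(1)$, there is an arrival time $q^*\in(\eta/2,3\eta/2)$ at which $\Omega^*=\Omega(q^*)$ is safe and has $\ell$ unlocked entries, and these entries are determined by $\xi_{\Omega^*}$.*

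*Proof.* At time $2\eta$, a piece is unclean with probability at most $C\binom{2^d}2(2\eta)^2\le1/2$. Pieces are independent, so every gate has two clean pieces except with negligible probability. Also, in any group of $C$ repeated outputs, a given address has arrived in some repetition by time $\eta/2$, except with probability $e^{-k/2}$.

Call a key *low* if fewer than $M-J-k$ of its key-output slots have arrived. Call it *high* if at least $M+k$ have arrived, and *in transit* otherwise. By the choice of rows, low keys remain closed after adding any slot, and high keys are open. By Chernoff's bound, all keys are low at $\eta/2$ and high at $3\eta/2$. These statements fail with negligible probability, which proves (a).

Suppose that one key enters transit at $q\in(\eta/2,3\eta/2)$. The count of any other key is then $\mathrm{Bin}(M/\eta,q)$, whose point probabilities are $O(M^{-1/2})$. That key is in transit with probability $O(J/\sqrt M)=O(K^{-3})$. Hence all transit periods are disjoint with probability $1-O(1/K)$.

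Keys become high in uniformly random order. The first $k$ belong to distinct switches with probability $1-O(k^2/K)$. Let $q^*$ be the time at which the $k$-th becomes high. All other keys are then low, so $\Omega^*$ is safe.

Finally, consider an unlocked entry $\hat y_G(z)$. For each piece, choose an output whose slot $z$ has arrived. Its key bits belong to open keys. The open keys also decrypt the pad shares of their switches, and these switches satisfy (2). We can therefore remove the key bits and the pad. Summing over the pieces leaves $\hat y_G(z)$. ∎

## C Proof that a single graph has a decoy

### C.1 The graph

**Classes and facts.** Create a vertex class $\mathbb F_2$ for each switch, a class $V_w=\mathbb F_2^{\mathrm{sc}(w)}\times\mathbb F_2$ for each wire, and a singleton class called the *anchor*. Each slot of $w$ thus has two vertices. For each output slot $(w,z)$, join the anchor to $(z,y_w(z))$. The two pairs between the anchor and this slot are its *output pairs*.

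A *fact* is one of the following relations between classes.

- The *address fact* of $w$ relates $(z,b)\in V_w$ to the vertices $z_j$ of the switches $j\in\mathrm{sc}(w)$.
- The *sum fact* of $w=w'+w''$ consists of the triples $((z,b'+b''),(z',b'),(z'',b''))$, where $z'$ and $z''$ are the restrictions of $z$. A sum with one term is treated likewise.

**Gadgets.** A *gadget* for a fact has a new duplicate of each class involved, joined to the original by the identity matching. It also has a new class with one vertex per tuple of the relation, joined to the duplicates of that tuple's entries. The gadget's *pairs* are those between an original and its duplicate, and those between a duplicate and the tuple class. Their number is at most a constant $\nu=\nu(d)$.

Let $Z$ be the number of output slots and put $p^{(3)}=Z^{-2}$. Give each sum fact $k(p^{(3)})^{-\nu}$ gadgets. Let $Z'$ be the total number of these gadgets and put $p^{(2)}=1/Z'$. Give each address fact $k(p^{(2)})^{-\nu}$ gadgets. Let $m_0$ be the number of vertices so far.

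**Cliques and leaves.** Number all classes. Extend class $i$ to a clique of size $m_0^4+i$ by adding new vertices called *beacons*. The resulting graph is the *core*, and it has $m$ vertices.

Give each class and each beacon set its own *color* in $\{1,\dots,m\}$. Colors are used only in the analysis. With $R=m^{20}$, attach $iR$ new leaves to each vertex of color $i$. Put $p^{(1)}=m^{-16}$ and $h=m^{23}$. The graph now has at most $h$ vertices and at most $h$ edges.

Since $h$ is polynomial in $k$, we can choose $k=n^{\Omega(1)}$ with $h^6\le n$. Add isolated vertices to reach $n$ vertices. Note that $T\ge h^3$.

Let $Y_n$ be this graph with the true tables. Let $Q$ be the law of a uniform relabeling when the gate tables are instead independent and uniformly random.

### C.2 Coordinates for a random relabeling

Condition on the colors of the observed vertices. The bijections between observed and original color sets are independent and uniform. The edges to the leaves are independent of these bijections.

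The *value* of a fact is its image under the relabeling. Three properties follow from the construction.

- Given the values of the facts, the gadgets are independent of each other and of the bijections on switches and wires. Each gadget's law depends only on its own fact's value.
- A gadget has a fixed number of edges, and they determine the value. We call the gadget *complete*, and its fact *exposed*, when all these edges are revealed.
- The probability that a given gadget pair is an edge does not depend on the value. A gadget with at most one revealed pair therefore has constant likelihood.

Order the two observed vertices of each switch $j$ by vertex number. This order differs from the original by a uniform bit $\gamma_j$. The address fact of $w$ gives each observed vertex of $V_w$ an *apparent address*, namely its original address shifted by $\gamma$. These address maps are uniform two-to-one maps, independent of each other and of $\gamma$. From now on we name slots by apparent addresses.

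Let $r(w,z)$ be the last coordinate of the lower-numbered vertex of slot $(w,z)$. These bits are uniform and independent. Given the address maps, the sum fact of $w=w'+w''$ is equivalent to the bits
$$\sigma(w,z)=r(w,z)+r(w',z')+r(w'',z'').$$
Write $r=a+r_\sigma$, where $a$ is the valid assignment that agrees with $r$ on free wires. Then $r_\sigma$ depends only on $\sigma$, and $a$ and $\sigma$ are independent and uniform. In an output slot, the position of the anchor's neighbor is
$$r+\hat y=\xi+r_\sigma.\tag{4}$$

Let $\Omega_t$ be the set of output slots with a revealed output pair. Let the *background* $B$ consist of the colors, leaf edges, address maps, $\sigma$, gadget edges and reveal times. In each output slot, we attach the two reveal times to its edge and its non-edge.

Then $B$ is independent of $(\gamma,a,y)$ and has the same law under $P$ and $Q$. It determines $\Omega_t$. The view $X_t$ is determined by $B$ and $\xi_{\Omega_t}$.

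### C.3 Good views

Write $p=p_t$. For $p>p^{(1)}$, infer each vertex's color by rounding its revealed degree divided by $pR$. The value zero means that it lies outside the core.

A vertex of color $i$ has $\mathrm{Bin}(iR,p)$ revealed leaves. This count is within $pR/4$ of its mean except with probability $2e^{-m^3/48}$. Core edges add at most $m<pR/4$. Thus, outside a negligible event determined by $B$, all inferred colors are correct at all such steps.

There are four phases, and no later view is good.

| Phase | Range of $p$ | Condition for a good view |
|---|---|---|
| 0 | $[0,p^{(1)}]$ | None |
| 1 | $(p^{(1)},p^{(2)}]$ | No sum gadget has two revealed pairs, and $\Omega_t=\emptyset$ |
| 2 | $(p^{(2)},p^{(3)}]$ | All address facts are exposed, and $\Omega_t=\emptyset$ |
| 3 | $(p^{(3)},2\eta]$ | All facts are exposed, and $\Omega_t$ is safe |

In Phases 1–3, these conditions use the inferred colors. We also require that the color sets have the right sizes, and that the view on the core has positive $Q$-probability given these colors. The computation in C.5 decides the last requirement, and safety is decided by linear algebra.

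Renumbering vertices only shifts apparent addresses, which preserves safety. Goodness is therefore invariant.

### C.4 Proof of (D1)

Except with negligible probability, a good view has a safe $\Omega_t$. In Phase 3 this holds because the inferred colors are correct. In earlier phases it follows from Lemma 4(a), since $2p^{(3)}\le\eta/2$.

Fix $t$, $e$ and a background for which $\Omega_t$ is safe. Let $\Omega$ be $\Omega_t$ together with the slot of $e$, if $e$ is an output pair. Then $\Omega$ is private, and $\xi_\Omega$ determines $(X_t,X_e)$.

By Lemma 3, we can efficiently simulate $(X_t,X_e)$ from the unlocked entries alone: set all other entries to zero and draw $a$. If no entry is unlocked, the laws under $P$ and $Q$ agree. Otherwise the entries are uniform under $Q$. Under $P$, equation (3) makes them $f(x)$ for uniform $x$. A non-negligible difference in (D1) would therefore distinguish $f$ from uniform, after hardwiring $t$, $e$ and $B$. ∎

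### C.5 Proof of (D2)

Put $q_e=Q(X_e=1\mid X_t)$. We have
$$\mathrm{KL}(Q(X_S\mid X_t)\,\|\,A_S)=\mathrm{TC}(S)+\sum_{e\in S}\mathrm{kl}(q_e\|A_e),\tag{5}$$
where $\mathrm{TC}(S)=\sum_{e\in S}H(X_e)-H(X_S)$ is computed under the posterior.

**Dependence within a step.** Fix the view and write $\delta=1/t$, which is at most $2/T$ on good views. The chain rule gives $\mathrm{TC}(S)\le\sum_{e\in S}I(X_e;X_{S\setminus e})$. Hence
$$\mathbb E_S\mathrm{TC}(S)\le\delta\,\mathbb E_S\sum_e I(X_e;X_S).$$
Let $q_e^S$ be the posterior probability after also observing $X_S$. Its mean is $q_e$, so the deviation on the event $X_S=0$ is bounded by the total deviation elsewhere. Thus
$$\mathbb E|q_e^S-q_e|\le2\Pr(X_e=1,X_S\ne0)+2q_e\Pr(X_S\ne0).$$
There are at most $h$ edges, so the sum over $e$, averaged over $S$, is at most $4h^2\delta$. Now use $I(X_e;X_S)\le\mathbb E\,\mathrm{kl}(q_e^S\|\mathrm{clip}(q_e))$ and (1). The terms $\mathrm{TC}(S)$ contribute $O((h^2/T+1/n)\log n)=o(1)$ in total.

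By (1), it remains to construct predictions with
$$\sum_t\frac1t\,\mathbb E_Q\Big[\mathbf 1_{\rm good}\sum_{e\text{ unrevealed}}|q_e-A_e|\Big]=n^{-\Omega(1)}.\tag{6}$$
Clipping and rounding them adds only $O(1/n)$.

**Phase 0.** Let $\Lambda$ be the star forest formed by the leaf edges, and let $F$ be its revealed part. We predict $\Pr(e\in\Lambda\mid F)$, evaluated at the revealed edges. If these edges do not fit in the forest, we predict zero.

To compute this, note that the components of $F$ lie in distinct stars. A component with $s\ge2$ edges embeds in a star with $L$ leaves in $L(L-1)\cdots(L-s+1)$ ways. A single edge embeds in $2L$ ways. Fact 3 samples the matching of components to stars with these weights, after padding with rows of ones. Extending uniformly and averaging gives the prediction within $n^{-3}$.

The answer depends only on the sorted component sizes and the isomorphism type of $e$'s position. Run the algorithm on this description. Amplify its success probability and fix coins that work for every description. The resulting prediction is deterministic and equivariant.

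To bound its error, let $e^*$ be a uniform edge of $\Lambda$. Let $X'$ be the view whose edges are $F$. Under masking, $X'$ also shows every other pair as a non-edge independently with probability $p$. We claim that
$$\mathrm{TV}\big((X_t,e^*),(X',e^*)\big)=O(m\sqrt p).\tag{7}$$

A core edge is revealed with probability at most $m^2p$, which settles the deletion case. For masking, assume that no core edge is revealed. Condition on the tables, on which original leaf edges form $F$ and $e^*$, and on the positions of the core and of those leaves. The remaining leaves occupy uniformly random distinct positions.

Let $U$ be the set of unrevealed edges. The revealed non-edges form a $p$-random set avoiding $U$. Their chi-square divergence from the non-edges of $X'$ therefore satisfies
$$1+\chi^2=\mathbb E(1-p)^{-|U\cap U'|},$$
where $U'$ is an independent placement.

The intersection has size at most $m^2$ plus the number of positions used by a remaining leaf in both placements. When the leaves are placed successively, each collides with conditional probability at most $2h/n$. Hence
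$$1+\chi^2\le\exp(2pm^2+4ph^2/n)=1+O(pm^2),$$
which proves (7).

Given $F$, the non-edges of $X'$ are independent of $e^*$. Also, $\Pr(e\in\Lambda\mid\cdot)=|\Lambda|\Pr(e^*=e\mid\cdot)$. The expected total variation between conditional laws is at most twice that between the joint laws. Since $|\Lambda|\le m^{22}$, the expected inner sum in (6) is at most
$$m^2+O(m^{22}\cdot m\sqrt p)+O(1/n)=O(m^{15}).$$
The weights $1/t$ in this phase sum to $O(m^{-16})$. Phase 0 contributes $O(1/m)$.

**Pairs outside the core in Phases 1–3.** Treating the inferred colors as correct changes (6) negligibly. Suppose that a core vertex $v$ has $L_v$ unrevealed leaves. Let $N_v$ consist of the non-core vertices that have no revealed edge and whose pair with $v$ is unrevealed.

The posterior chooses independent uniform $L_v$-subsets of the sets $N_v$, conditioned on being disjoint. Except with negligible probability, every $|N_v|\ge n/2$. The conditioning then removes probability at most $2h^2/n$. Predict $L_v/|N_v|$ between $v$ and $N_v$, and zero on the other unrevealed pairs with a non-core endpoint. The total error is $O(h^3/n)$.

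**Pairs inside the core in Phases 1–3.** Here we compute the posterior given the colors exactly. Pairs other than gadget and output pairs are fixed by the colors. For the rest, C.2 gives the following descriptions.

- In Phase 1, sum gadgets and outputs have constant likelihood. The address maps remain independent. Each ranges over a set of constant size, weighted by the product of its gadgets' likelihoods. The variables $\sigma$ and $\xi$ keep their priors.
- In Phase 2, the address maps are known. The vectors $\sigma(w,\cdot)$ are independent, and their posteriors are computed in the same way. The signal keeps its prior.
- In Phase 3, the address maps and $\sigma$ are known, so (4) gives $\xi_{\Omega_t}$. Under $Q$, the signal is uniform on a fixed linear space. Gaussian elimination gives its posterior.

The probability of a gadget pair is a constant-size sum over the values of its fact. An unrevealed output pair has probability $1/2$ in Phases 1 and 2. In Phase 3 it has probability $0$, $1/2$ or $1$, as the linear system dictates.

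These computations are deterministic and take polynomial time. They also detect views of zero probability. Their results are equivariant because they are exact conditional probabilities under an invariant law. This proves (6), and hence (D2). ∎

### C.6 Proof of (D3)

By the choice of the gadget counts, all address facts are exposed once $p>p^{(2)}$, and all sum facts once $p>p^{(3)}$. Each fact fails with probability at most $e^{-k}$. The other unwanted events have the following probabilities:

- Some sum gadget has two revealed pairs by $p^{(2)}$: $O(1/Z')$.
- Some output pair is revealed by $2p^{(3)}$: $O(1/Z)$.
- Two output pairs have the same reveal step: $O(Z^2/T)$.

Couple the reveal steps to continuous uniform times. A slot has arrived by $p$ with probability $p$ under deletion and $2p-p^2$ under masking. Lemma 4 now shows that, with probability $1-o(1)$, the views stay good up to a step with $\Omega_t=\Omega^*$ and $p\in(\eta/4,2\eta]$.

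At this step, with probability $1-o(1)$, the anchor has a revealed output edge. Moreover, any two vertices of one clique have more than $m_0$ revealed common neighbors. Indeed, at $p=\eta/4$ their expected number is at least $(m_0^4-2)\eta^2/16$, and $1/\eta\le m_0$.

Suppose that this view is consistent with a copy of $Y_n$. Fix an isomorphism from that copy to $Y_n$.

In $Y_n$, two vertices that do not share one of our cliques have at most $m_0$ common neighbors, since neither a leaf nor a beacon can be such a neighbor unless one of the two is a leaf. The isomorphism therefore sends each observed clique into one clique. No two cliques fit in one, and their sizes are distinct. So each is sent onto its own counterpart.

Every vertex of a switch, a wire, the anchor or a complete gadget has a revealed edge to another clique. Beacons have no such edges. The isomorphism therefore preserves all these classes.

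Each fact has a complete gadget, so it has the same value in the proposed copy as in the view. The address maps and $\sigma$ agree as well. By (4), the observed $\xi_{\Omega^*}$ is then a signal for the true tables, with some valid assignment and some shift. By Lemma 4(b) and (3), its unlocked entries lie in the range of $f$.

Under $Q$, these entries are uniform and independent of $B$. They lie in that range with probability at most $2^{k-\ell}=o(1)$. This proves (D3) and Theorem 2. ∎

## D Proof of the polynomial loss gap

Use the graphs of App. C. For a set $\Omega$ of output slots, define
$$\Delta(\Omega)=H_Q(\xi_\Omega)-H_P(\xi_\Omega).$$
Under $Q$, the signal is uniform on a linear space containing its support under $P$. Given some coordinates, a further one is either uniform under $Q$ or determined under both laws. Thus $\Delta$ is nondecreasing.

Also, $\Delta(\Omega)$ equals the divergence of the $P$-law of $\xi_\Omega$ from its $Q$-law. Since $\xi_{\Omega^*}$ determines the unlocked entries,
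$$\Delta(\Omega^*)\ge(\ell-k)\log2.$$

Each term of $L(D)-L^*$ is nonnegative conditionally on the view. Keep only good views of Phase 3 and the two pairs of each output slot $s\notin\Omega_t$. These terms are efficiently recognizable. By (D1), the loss of $D$ on them is, up to a negligible error, at least their Bayes loss under $Q$.

Given the colors, the Bayes loss of such a pair is $H(\xi_s\mid\xi_{\Omega_t})$ under either law. The inferred colors are wrong with negligible probability. Therefore
$$L(D)-L^*\ge\sum_{t\text{ in Phase 3}}\frac2t\,\mathbb E\Big[\mathbf 1_{\rm good}\sum_{s\notin\Omega_t}\big(\Delta(\Omega_t\cup\{s\})-\Delta(\Omega_t)\big)\Big]-o(1).$$

A slot arrives in the next step with probability at most $2/t$. The sum is thus at least the expected increase of $\Delta$ over good Phase 3 steps that reveal exactly one slot. By C.6, with probability $1-o(1)$ these steps lead from $\emptyset$ to $\Omega^*$. Hence
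$$L(D)-L^*\ge(1-o(1))(\ell-k)\log2=n^{\Omega(1)}.\qquad∎$$

## E Proof that inverters give equivariant copiers

**A near-optimal denoiser.** Let $F_n$ map random bits to $(t,X_t)$, with $t$ uniform. It obtains the permutation by ranking $n$ random $n$-bit numbers. Comparison, ranking and table lookup are in NC¹, and ties have negligible probability. The times are sampled exactly because $T$ is a power of two.

Apply Fact 2 with error $n^{-20}$. For infinitely many $n$ and every $t$, the inverter yields a posterior sample of $X_0$ with expected total variation error $O(Tn^{-20})=O(n^{-13})$. Average $n^{10}$ independent samples and clip. Each prediction has expected error $O(n^{-3})$. By (1),
$$L(D)-L^*=O\Big(\sum_t\frac1t\,N n^{-3}\log n\Big)=o(1).$$

To make $D$ equivariant, apply a random permutation to its input and undo it on the output. Generate this permutation by ranking random $n$-bit numbers, and output $1/2$ everywhere in case of a tie. The result is exactly equivariant. Its loss changes negligibly because $P$ is invariant.

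**From loss to copies.** For large $c$, comparison with this denoiser shows that every $(c,\varepsilon)$-trained $D$ has $L(D)\le L^*+\varepsilon+o(1)$. Apply Lemma 1 and (5) with $Q=P$ and all views good.

The view determines $X_0$ unless some $\tau_e\le t$. Hence $\mathrm{TC}(S)$ vanishes outside a set of views of probability at most $Nt/T$. For every view, $\mathrm{TC}(S)\le|S|(|S|-1)$, and the expectation of this bound is at most $N^2/t^2$. Therefore
$$\mathcal K(D)\le L(D)-L^*+\frac{N^3(1+\log T)}T\le\varepsilon+o(1).$$

The true reverse chain always ends in a copy of $Y_n$. By data processing, the sampler does so with probability at least $e^{-\mathcal K(D)}\ge e^{-\varepsilon}-o(1)$. This proves Theorem 3.

Its first conclusion contradicts Theorem 1(3). Its second, with $\varepsilon=0$, contradicts Theorem 1(2). Each of these statements therefore implies that one-way functions exist in NC¹, which completes the proof of Theorem 1. ∎
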